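# A Short Proof of the Strongly Subexponential Bound for Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Sandberg, and Vorobyov proved that the threshold problems for a mean payoff game with $n$ vertices, $m$ edges, integer weights of absolute value at most $W$, and an integer threshold can be solved in expected time $\min(O(n^2mW),\,2^{O(\sqrt{n\log n})})$, with unit cost for additions and comparisons. We give a short, self-contained proof, using a different switching rule. A strategy is written as a word of $N=O(n\log n)$ bits. After each improvement the algorithm freezes one random bit and recurses. The elementary analysis known for games of outdegree two then works for every outdegree, and bounds the expected number of improvements by $Ne^{2\sqrt N}$. The two-parameter recurrences of subexponential linear programming are no longer needed. The same argument sharpens the exponent to $O(\sqrt{n\log(2m/n)})$.

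## 1 Introduction

In a *mean payoff game* [4,7,16], players MAX and MIN build an infinite walk in a weighted graph and compete over its long-run average weight. Björklund, Sandberg, and Vorobyov [1, Theorem 7.1] showed that a combinatorial strategy improvement algorithm compares all vertex values with a given integer in expected time

$$\min\left(O(n^2\cdot m\cdot W),\ 2^{O(\sqrt{n\log n})}\right).$$

Their proof evaluates strategies by shortest paths, and imports the subexponential estimate from the work of Matoušek, Sharir, and Welzl [13] on linear programming; see also Kalai [10] and Halman [8].

The first bound is by now easy to obtain by itself, and Brim et al. [2] improve it to $O(nmW)$. The second is easy for outdegree two. There Ludwig's algorithm [12] leads to a one-parameter recurrence, which Gärtner [6] solves in a few lines. Larger outdegrees are the obstacle. Replacing vertices by binary trees gives only $2^{O(\sqrt m)}$. Deleting random edges, as in [1], leads to a two-parameter recurrence, solved in [13] by generating functions. Zwick [15] recently gave a concise account of that rule and improved its exponent to $O(\sqrt{n\log(2m/n)})$, solving another two-parameter recurrence with the help of a differential equation. The same order had been reached by a more complicated rule in [9].

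Asymptotically faster algorithms appeared in 2026. OpenAI obtained a quasipolynomial bound [14] and also a strongly polynomial one; see [3,11] for proofs and developments of the latter. Those proofs are much longer, and use a recursive price search, lattice reduction, and the ellipsoid method. Our goal is a simple proof of the bound of [1].

We show that large outdegrees need no separate analysis. A choice among $d$ edges takes about $\log d$ bits, and Ludwig's randomization can be applied to *these bits* instead of the vertices. An improving switch may now flip several bits, but the analysis never needs consecutive strategies to be neighbors in the cube. The quantity $n\log n$ under the square root is just the length of a strategy written in binary.

This encoding is the contribution of the paper; we have not seen it used for this purpose. The other ingredients are borrowed, and all are proved below. Retreats, the shortest path measure, its two basic properties, and the idea of recomputing only the changed distances come from [1]. Potentials go back to [7]. The counting argument adapts the hidden dimension argument of [10,12,13], with the recurrence solved as in [6]. Improvement steps that need not lead to a neighbor also occur in Gärtner's abstract optimization problems [5]. The proof of the main theorem invokes no outside result about games, not even positional determinacy.

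**Outline.** Section 2 states the problems and Section 3 presents the algorithm. Section 4 defines the strategy measure, Section 5 proves correctness, and Section 6 shows how to update the measure. Section 7 counts the switches and derives the main result, Theorem 7.3. Section 8 describes a variant.

## 2 Preliminaries

### 2.1 Games and Values

A mean payoff game is a finite directed graph $G=(V,E)$, where $V=V_{\rm MAX}\uplus V_{\rm MIN}$ and $E\subseteq V\times V$, with weights $w:E\to\mathbb Z$. Every vertex $v$ has outdegree $\deg v\ge1$. Put $n=|V|$ and $m=|E|$, and let $W\ge 1$ bound the absolute weights. We assume $n\ge2$. Logarithms are binary.

The owner of the current vertex picks the next edge, forever. The *payoff* of a play $e_1e_2\dots$ is $\liminf_k \frac1k\sum_{i\le k}w(e_i)$. The *value* $\nu(v)$ is the supremum of the payoffs that MAX can guarantee from $v$.

### 2.2 Algorithmic Problems

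Given an integer $p$, we consider the three problems of [1, Theorem 7.1].

**Decision.** Is $\nu(v)>p$ for a given vertex $v$?

**$p$-Mean Partition.** Find all vertices with $\nu(v)>p$.

**Splitting into Three Sets.** Classify the vertices according to whether $\nu(v)<p$, $\nu(v)=p$, or $\nu(v)>p$.

As in [1], time is measured in the combinatorial model. Additions, subtractions, comparisons, memory accesses, and uniform random choices from a list have unit cost. Until Section 7.2 we take $p=0$.

## 3 The Algorithm at a High Level

We let MAX end the play at any vertex by retreating to a sink. A strategy is measured by the shortest distances to the sink that it leaves to MIN. It is improved by *attractive switches*, each of which changes the choice at one vertex. Section 4 makes these terms precise.

The current strategy $\sigma$ is a global variable, stored as a word of $N$ bits with one block per vertex. The following procedure optimizes the bits whose positions belong to a set $I$.

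**Algorithm 1.**

```
IMPROVE(I)
(1) while some attractive switch changes only bits of σ in I
(2)     make the first such switch
(3)     choose i in I uniformly at random
(4)     IMPROVE(I \ {i})
```

Here "first" refers to any fixed order. We start with the strategy that retreats everywhere, call IMPROVE$(\{1,\dots,N\})$, and output the vertices at distance $+\infty$ from the sink.

It matters that line (2) may flip several bits of a block. Suppose four choices with codes $00,01,10,11$ are worth $0,2,3,1$. Then $01$ is not optimal, although no single flip improves it. Results about functions with a unique local maximum on every subcube therefore do not apply as stated. What we use is that freezing bits restricts each vertex's choices independently of the other vertices.

## 4 Options, Binary Strategies, and the Measure

Add a sink $t$ with no outgoing edges, and an edge $(v,t)$ of weight $0$ for every $v\in V$.

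**Definition 4.1** *The* options *at $v\in V$ are the following sets of edges:*

- *the* retreat *$\{(v,t)\}$;*
- *if $v\in V_{\rm MAX}$, each singleton $\{(v,u)\}$ with $(v,u)\in E$;*
- *if $v\in V_{\rm MIN}$, the set of all edges of $E$ leaving $v$.* □

Let $b_v=\lfloor\log\deg v\rfloor+1$ for $v\in V_{\rm MAX}$, and $b_v=1$ for $v\in V_{\rm MIN}$. Fix a map from the *codes* $\{0,1\}^{b_v}$ onto the options at $v$. An option may have several codes. By concavity of the logarithm,

$$N:=\sum_{v\in V} b_v\ \le\ \sum_{v\in V}\log(2\deg v)\ \le\ n\log(2m/n)\ \le\ n\log (2n).\tag{1}$$

**Definition 4.2** *A* strategy *is a word $\sigma\in\{0,1\}^N$ consisting of one code for each vertex. It selects an option $\sigma(v)$ at each $v$, and the edges of these options form the graph $G_\sigma$. The strategy is* admissible *if every cycle of $G_\sigma$ has positive weight. In that case $d_\sigma(v)$ is the least weight of a path from $v$ to $t$ in $G_\sigma$, or $+\infty$ if there is none.* □

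Retreating everywhere is admissible and makes all distances $0$. For admissible strategies, write $\sigma\ge\tau$ if $d_\sigma\ge d_\tau$ at every vertex, and $\sigma>\tau$ if moreover $d_\sigma\ne d_\tau$.

For an option $A$ at $v$, put

$$d_\sigma[A]=\min_{(v,u)\in A}\big(w(v,u)+d_\sigma(u)\big).$$

Since $G_\sigma$ has no negative cycles, shortest distances satisfy

$$d_\sigma(v)=d_\sigma[\sigma(v)].\tag{2}$$

**Definition 4.3** *An option $A$ at $v$ is* attractive *for an admissible $\sigma$ if $d_\sigma[A]>d_\sigma(v)$. An* attractive switch *replaces the code at one vertex by any code of an attractive option there.* □

By (2), such a switch changes at least one bit. Hence $I$ is nonempty whenever the algorithm draws from it.

## 5 Correctness of the Algorithm

Each of the three theorems in this section is proved by summing an inequality along a walk. Throughout, $\sigma$ is admissible and $d=d_\sigma$.

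### 5.1 Attractive Switches Improve

**Theorem 5.1** *If $\sigma'$ arises from $\sigma$ by an attractive switch at a vertex $s$, then $\sigma'$ is admissible and $\sigma'>\sigma$.*

**Proof.** Attractiveness forces $d(s)<\infty$. Together with (2), it shows that every edge $(v,u)$ of $G_{\sigma'}$ satisfies

$$d(v)\le w(v,u)+d(u),\quad\text{strictly if } v=s.\tag{3}$$

Take a nonempty walk from $a$ to $b$ in $G_{\sigma'}$ with $d(b)<\infty$. Applying (3) backwards shows that $d$ is finite along the walk. Summing (3) shows that its weight is at least $d(a)-d(b)$, and strictly more if $a=s$.

The case $a=b=s$ shows that cycles through $s$ are positive. All other cycles lie in $G_\sigma$, so $\sigma'$ is admissible. The case $b=t$ gives $d_{\sigma'}\ge d$, with strict inequality at $s$. □

### 5.2 Stable Strategies Are Best

Call an edge $(v,u)$ *descending* if $w(v,u)+d(u)\le d(v)<\infty$. Its head again has finite distance, and a walk of descending edges from $a$ to $b$ has weight at most $d(a)-d(b)$. If $d(v)<\infty$, every unattractive option at $v$ contains a descending edge.

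**Theorem 5.2** *If $\tau$ is admissible and no option $\tau(v)$ is attractive for $\sigma$, then $\sigma\ge\tau$.*

**Proof.** From any $v$ with $d(v)<\infty$, follow descending edges of $G_\tau$. They cannot close a cycle, since its weight would be at most $0$. So they reach $t$ along a path of weight at most $d(v)$. □

Define the *face* $F(\sigma,I)$ as the set of admissible strategies that agree with $\sigma$ at all positions outside $I$.

**Corollary 5.3** *Started at $\sigma$,* IMPROVE$(I)$ *terminates at a best element of $F(\sigma,I)$, that is, at some $\beta\in F(\sigma,I)$ with $\beta\ge\tau$ for all $\tau\in F(\sigma,I)$.*

**Proof.** By Theorem 5.1 the run stays in the face and never revisits a strategy. Every recursive call is preceded by its own switch, so the run terminates, say at $\beta$. Let $\tau$ belong to the face. Copying one code from $\tau$ into $\beta$ changes only bits in $I$, so by the exit condition it is not an attractive switch. Theorem 5.2 gives $\beta\ge\tau$. □

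### 5.3 Reading Off the Partition

The outermost call ends at a strategy with no attractive options at all.

**Theorem 5.4** *Suppose no option is attractive for $\sigma$. In the original game, if $d(v)=\infty$, then* MAX *can ensure from $v$ that the lower limit of the average weight is at least $1/n$. If $d(v)<\infty$, then* MIN *can ensure that the upper limit is at most $0$.*

**Proof.** Let $d(v)=\infty$. No vertex reachable from $v$ in $G_\sigma$ retreats, so by following $\sigma$, MAX keeps the play in $G_\sigma$ whatever MIN does. The first $k$ edges split into a path with fewer than $n$ edges and simple cycles, each with at most $n$ edges and weight at least $1$. Their total weight is thus at least $(k-n)/n-nW$.

Let $d(v)<\infty$. At vertices of finite distance, every move of MAX is descending, and MIN has a descending move in $E$. If MIN always makes such a move, all prefixes of the play have weight at most $d(v)-\min_u d(u)$, a constant. □

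## 6 Updating the Measure

The cost of a switch can be charged to the distances that it increases.

**Proposition 6.1** *If an attractive switch from $\sigma$ to $\sigma'$ changes $q$ distances, then $d_{\sigma'}$ can be computed from $d=d_\sigma$ in time $O(qm)$.*

**Proof.** Infinite distances do not change. By (3), a finite distance $d(v)$ is unchanged exactly when $G_{\sigma'}$ has a path from $v$ to $t$ on which (3) always holds with equality. One backward search from $t$ along such edges therefore identifies the set $C$ of the $q$ vertices whose distances change.

Label the vertices of $C$ by $\infty$, and the others by their known distances. Perform $q$ Bellman–Ford rounds, each simultaneously replacing the label of every $v\in C$ by the minimum of $w(v,u)+\mathrm{label}(u)$ over $(v,u)\in\sigma'(v)$. Labels never fall below $d_{\sigma'}$. After $j$ rounds they are correct at every vertex that has a shortest path leaving $C$ within $j$ edges. Shortest paths are simple, so $q$ rounds suffice. □

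## 7 Complexity Analysis

### 7.1 The Number of Switches

Put $T(k)=\sum_{r\ge0}\binom kr\frac1{r!}$. This function is nondecreasing, and $T(0)=1$.

**Lemma 7.1** (see [6]) *We have $T(k)\le e^{2\sqrt k}$, and for $k\ge1$,*

$$T(k)=T(k-1)+\frac1k\sum_{j=0}^{k-1}T(j).$$

**Proof.** First, $T(k)\le\sum_r k^r/(r!)^2\le\big(\sum_r k^{r/2}/r!\big)^2=e^{2\sqrt k}$. Second, $\sum_{j<k}\binom jr=\binom k{r+1}=\frac k{r+1}\binom{k-1}r$. Hence, by Pascal's rule,

$$\frac1k\sum_{j<k}T(j)=\sum_{r\ge0}\binom{k-1}r\frac1{(r+1)!}=T(k)-T(k-1).\qquad\square$$

Call a position *live* for a set of words if two of the words differ there.

**Theorem 7.2** *Let $\sigma$ be admissible, and let $U=\{\tau\in F(\sigma,I):\tau>\sigma\}$ have at most $k$ live positions. Started at $\sigma$,* IMPROVE$(I)$ *makes at most $|I|\cdot T(k)$ switches in expectation, including those in recursive calls.*

**Proof.** We use induction on $|U|$, for all $\sigma$, $I$, and $k$ at once. Since $T$ is nondecreasing, we may assume that exactly $k$ positions are live. They all lie in $I$. If the loop is not entered, as happens when $U=\emptyset$, there is nothing to prove. Otherwise the first switch leads to some $\rho\in U$.

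Write $F=F(\sigma,I)$. For $i\in I$, let $F_i=F(\rho,I\setminus\{i\})$ be the part of $F$ that agrees with $\rho$ at position $i$. By Corollary 5.3, $F_i$ has a best element $\beta_i$. If $i$ is drawn, the recursive call ends at a strategy with the same distances as $\beta_i$, and the rest of the loop is a fresh run of IMPROVE$(I)$ from there. For the recursive call and for the rest of the loop, the role of $U$ is played respectively by

$$U_i'=\{\tau\in F_i:\tau>\rho\}\qquad\text{and}\qquad U_i''=\{\tau\in F:\tau>\beta_i\}.$$

Both are subsets of $U\setminus\{\rho\}$. So the induction hypothesis applies to both, and their live positions are live for $U$.

**1. The drawn position is not live.** Then $U\subseteq F_i$, so $U_i''$ is empty and the loop stops after the recursive call. The expected number of switches is at most $1+(|I|-1)T(k)\le|I|\cdot T(k)$.

**2. The drawn position is live.** Rename the live positions $1,\dots,k$ so that $\beta_j>\beta_i$ implies $j<i$. This is possible because $>$ is a strict partial order. In this case the drawn position $i$ is uniform on $\{1,\dots,k\}$.

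All words of $U_i'$ agree at $i$, so $U'_i$ has at most $k-1$ live positions. If a word $\tau\in U_i''$ agrees with $\rho$ at $j\in\{1,\dots,k\}$, then $\tau\in F_j$, so $\beta_j\ge\tau>\beta_i$ and $j<i$. Thus at each of the positions $i,\dots,k$, all words of $U_i''$ carry the bit opposite to that of $\rho$. This leaves $U_i''$ at most $i-1$ live positions. By Lemma 7.1, the expected number of switches is at most

$$1+(|I|-1)\,T(k-1)+\frac{|I|}k\sum_{i=1}^kT(i-1)\ \le\ |I|\cdot T(k).\qquad\square$$

### 7.2 Partitioning with Integer Thresholds

We can now collect the bounds.

**Theorem 7.3** *For integer weights and an integer threshold $p$, a randomized strategy improvement algorithm solves the decision, $p$-mean partition, and splitting into three sets problems in expected time*

$$\min\left(O(n^2\cdot m\cdot W),\ 2^{O(\sqrt{n\log n})}\right)$$

*in the combinatorial model. The answer is always correct, and the first bound holds for every run. The second can be sharpened to $2^{O(\sqrt{n\log(2m/n)})}$. Distances are computed by additions and comparisons of integers of absolute value $O(nW)$.*

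**Proof.** Let $p=0$. By Corollary 5.3 and Theorem 5.4, the algorithm outputs exactly the vertices of positive value.

A run with $S$ switches makes $S+1$ calls, and so tests the loop condition $2S+1$ times. A test takes time $O(m)$: a vertex of MAX has at most $2\deg v$ codes, each naming one edge, and a vertex of MIN has two codes. Handling $I$ costs $O(N)\le O(m)$ per call. By Proposition 6.1 the total time is

$$O\big(m\cdot(1+q_1+\dots+q_S)\big),$$

where $q_j$ is the number of distances changed by the $j$th switch, and $1\le q_j\le n$.

Each distance starts at $0$, never decreases, and is an integer at most $nW$ while finite. Hence $\sum_j q_j\le n(nW+1)$, which gives the first bound. The finite labels in Proposition 6.1 then lie between $0$ and $2nW$.

Also, $\sum_jq_j\le nS$, and Theorem 7.2 with $k=N$ gives $\mathbb E[S]\le Ne^{2\sqrt N}$. The expected time is therefore $O(nmNe^{2\sqrt N})$. By (1) and $n\le m\le n^2$, this gives the second bound in both forms.

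For general $p$, all answers are immediate if $|p|>W$. Otherwise subtract $p$ from all weights, which lowers all values by $p$ and at most doubles $W$. This solves the first two problems. For the third, run the algorithm once more on the shifted game, with the players exchanged and the weights negated. By Theorem 5.4, this run separates the vertices where the original MIN ensures a payoff at most $p-1/n$ from those where the original MAX ensures at least $p$. □

### 7.3 Computing All Values

The companion result [1, Theorem 7.2] follows by bisection, as it does there. Only here do we allow multiplication and division, and use positional determinacy [4,7]. That theorem says that each player can fix one edge at each of his vertices so as to secure $\nu(v)$ from every $v$. In particular, every value is the mean weight of a simple cycle.

**Corollary 7.4** *All vertex values can be computed in expected time*

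$$\min\left(O(n^3\cdot m\cdot W\cdot\log(nW)),\ \log(2W)\cdot2^{O(\sqrt{n\log n})}\right).$$

**Proof.** The values are among the $O(n^2W)$ fractions in $[-W,W]$ with denominator at most $n$. This list is periodic, so sorting its part in $[0,1)$ gives access to it by rank. Let $a/b$ be its lower median. Theorem 7.3, applied to the weights $b\cdot w-a$ of absolute value at most $2nW$, separates the values $\le a/b$ from the others.

An optimal positional strategy always moves to a vertex of equal value. Both optimal strategies therefore survive in the subgraph induced by either part, which is thus a game with unchanged values. Recurse on the nonempty parts, each with its half of the list, until one candidate remains. There are $O(\log(nW))$ levels, and the games on one level are disjoint. Each level costs $O(n^3mW)$ in every run, and $2^{O(\sqrt{n\log n})}$ in expectation. □

## 8 A Variant of the Algorithm

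The vertices of MIN need not contribute bits to the exponent. Let $I_{\rm MAX}$ be the set of positions in the codes of MAX's vertices, and call IMPROVE$(I_{\rm MAX})$. If an attractive switch remains, it is at a vertex of MIN; make it and repeat the call.

Distances are nonnegative, so a retreat is never attractive, and each vertex of MIN is switched at most once. Thus there are at most $n+1$ outermost calls, and Theorem 7.2 applies to each with $k=|I_{\rm MAX}|$. The bound $O(n^2mW)$ is unchanged, and the expected time is at most

$$\mathrm{poly}(n)\cdot\exp\Big(2\sqrt{\textstyle\sum_{v\in V_{\rm MAX}}\log(2\deg v)}\Big).$$

## 9 Conclusions

Once strategies are written in binary, the theorem of Björklund, Sandberg, and Vorobyov follows from three summations along walks, a Bellman–Ford update, and a one-parameter recurrence.

Algorithm 1 is a different switching rule from the one in [1,15], so our argument says nothing about theirs. For large outdegrees, the analysis in [15] also gives a smaller constant in the exponent. It would be interesting to know whether the recent polynomial bounds have a comparably short proof.
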